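# ON THE ORDER OF CONVERGENCE OF A REDUCED QUASI-NEWTON METHOD: BEYOND THE SECANT ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider minimization in $\mathbb R^n$ under $m$ independent equality constraints, with $p=n-m\ge2$. Gilbert characterized the reduced matrices that give one-step q-superlinear convergence with one linearization per iteration. For data of class $C^\nu$, $\nu\ge3$, we construct reduced matrices that give an explicit q-order $\tau_{p,\nu}>1$ at a solution satisfying the second order sufficient condition. An iteration evaluates the objective, its gradient and the constraint Jacobian once. It also makes a number of extra constraint evaluations that is bounded in terms of $\nu$. The order $\tau_{p,3}$ is the classical order of the secant method in $p$ variables, and $\tau_{p,\nu}$ increases strictly with $\nu$. For $C^4$ data, the secant order is exceeded with exactly the evaluations of Gilbert's algorithm. For $p=2,3$ and $\nu\ge5$, the order exceeds what any deterministic first order method can guarantee, per evaluation of the objective, on $C^3$ problems. We also globalize the method, under standard boundedness assumptions on the problem and none on the generated matrices.

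**Key words:** Constrained Optimization, Reduced Quasi-Newton Method, Order of Convergence, Hermite Interpolation, Global Convergence.

**Subject classification AMS:** 65K05, 90C53, 90C55.

## 1. Introduction

We consider the problem

$$\min\{f(x): x\in\omega,\ c(x)=0\}, \tag{1.1}$$

where $\omega\subset\mathbb R^n$ is open and convex, $f:\omega\to\mathbb R$ and $c:\omega\to\mathbb R^m$. The number $p:=n-m$ of degrees of freedom is at least 2, and $m=0$ is allowed. We work under the following hypotheses.

*Assumption A:* $f$ and $c$ are of class $C^\nu$, $\nu\ge3$, with derivatives of orders $1,\dots,\nu$ bounded on $\omega$. The Jacobian matrix $A(x)$ of $c$ is surjective on $\omega$.

*Assumption B:* we are given a right inverse $A(x)^-$ of $A(x)$ and an $n\times p$ matrix $Z(x)^-$ whose columns are a basis of the null space of $A(x)$. Both are bounded and Lipschitz continuous on $\omega$.

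The reduced gradient is $g(x):=Z(x)^{-T}\nabla f(x)$, where $Z(x)^{-T}$ is the transpose of $Z(x)^-$. The stationary points of (1.1) are the zeros of

$$R(x):=\|g(x)\|+\|c(x)\|.$$

Let $x_*$ be a stationary point with multiplier $\lambda_*$, and let $L_*$ be the Hessian of $f+\lambda_*^Tc$ at $x_*$. A subscript $*$ indicates evaluation at $x_*$. We call $x_*$ a *regular solution* if $G_*:=Z_*^{-T}L_*Z_*^-$ is positive definite.

Following Gabay (1982) and Coleman and Conn (1984), Gilbert (1989) studied the iteration

$$x_{k+1}=y_k-Z(y_k)^-G_k^{-1}g(y_k),\qquad y_{k+1}=x_{k+1}-A(y_k)^-c(x_{k+1}), \tag{1.2}$$

in which $G_k$ has order $p$ and the problem is linearized only at $y_k$. His Theorem 5.1 assumes that both sequences converge to a regular solution. It states that $(x_k)$ then converges q-superlinearly if and only if

$$(G_k-G_*)G_k^{-1}g(y_k)=o(\|x_k-x_*\|). \tag{1.3}$$

See also Byrd (1990). Gilbert further proved global convergence of an arc search version, called RQN, assuming that $(G_k)$ and $(G_k^{-1})$ are bounded.

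Byrd and Nocedal (1991), Biegler, Nocedal and Schmid (1995) and Xie and Byrd (1999) analysed reduced BFGS methods without assuming these bounds, under curvature hypotheses. Their results give no order greater than one. Indeed, the q-order of BFGS can equal one for a strongly convex $C^\infty$ function, even with exact line searches (Liu, Li and Wen (2026)). Moreover, the points $y_k$ in (1.2) need not converge q-superlinearly (Byrd (1985), Yuan (1985)).

To our knowledge, the best order available with one gradient per iteration in $p\ge2$ variables, even without constraints, is that of the sequential secant method of Wolfe (1959) and Barnes (1965). It is the root $\tau_p>1$ of

$$\tau=1+\tau^{-p}. \tag{1.4}$$

This is an r-order, established under the hypothesis that the iterates stay in general position; see Ortega and Rheinboldt (1970, Section 11.3) and Jankowska (1979). In one variable, interpolation of higher degree improves on the secant order for smoother functions (Traub (1964), Brent, Winograd and Wolfe (1973), Tamir (1979)). In several variables, the difficulty is that the past iterates lie at very different distances from the solution, in uncontrolled directions.

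We show that (1.4) can be exceeded for every $p\ge2$, as a one-step q-order and under nonlinear constraints. Put

$$N_1=0,\quad N_2=p,\quad N_3=p-1+\Big\lfloor\frac{(p+1)(p+2)}6\Big\rfloor,\quad N_d=N_{d-1}+b_d\quad(d\ge4). \tag{1.5}$$

Here $b_d=\lceil\binom{p+d-1}{d}/p\rceil$, increased by one when $d=4$ and $p\in\{3,4,5\}$. Let $\tau_{p,\nu}$ be the root greater than one of

$$\tau=1+\sum_{d=2}^{\nu-1}\tau^{-N_d}. \tag{1.6}$$

Since $N_d\ge d$ for $d\ge2$, we have $\tau_p=\tau_{p,3}<\tau_{p,4}<\dots<2$.

Our algorithm has the structure of (1.2), with the restoration step performed $r\ge1$ times using the same matrix $A(y_k)^-$. Near a regular solution, both $(x_k)$ and $(y_k)$ converge with any prescribed q-order $\tau$ such that

$$1<\tau\le\tau_{p,\nu},\qquad \kappa\tau\le r+2,\qquad\text{where }\kappa:=\max(2,\nu-2). \tag{1.7}$$

This is Theorem 5.1. The table gives $\tau_{p,\nu}$ and, in parentheses, the least $r$ for which (1.7) allows it.

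| | $\nu=3$ (secant order) | $\nu=4$ | $\nu=5$ |
|---|---|---|---|
| $p=2$ | 1.466 (1) | 1.618 (2) | 1.645 (3) |
| $p=3$ | 1.380 (1) | 1.466 (1) | 1.472 (3) |
| $p=4$ | 1.325 (1) | 1.368 (1) | 1.369 (3) |

For $r=1$, the evaluations are those of a unit step of RQN. With $C^4$ data we then obtain the order $3/2$ if $p=2$ and $\tau_{p,4}$ if $p\ge3$. Both exceed $\tau_p$.

The construction has three ingredients.

- We fit a polynomial of degree $\nu-1$ to past values and gradients, and prove an error estimate for nodes at widely separated scales (Section 2). Past iterates also supply higher order terms in the tensor methods of Schnabel and Chow (1991), which use the Hessian.
- We remove the first order effect of infeasibility from these data (Section 3). This effect comes from the cross term of the Hessian, which Biegler, Nocedal and Schmid (1995) estimate by an extra gradient or by a Broyden update. We obtain it from differences of multiplier estimates.
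- We add a small prescribed displacement to each step, which keeps the nodes in general position (Section 4). Steps that maintain the geometry are familiar from Powell (1970) and from derivative-free optimization (Conn, Scheinberg and Vicente (2009)). Here they need no separate evaluation.

Section 5 proves the order and gives an upper limit valid for all deterministic first order methods. Section 6 treats the globalization.

Norms of vectors are Euclidean. We write $\alpha\sim\beta$ when $\alpha=O(\beta)$ and $\beta=O(\alpha)$. A sequence $y_k\to x_*$ has *q-order* $\tau$ if $\|y_{k+1}-x_*\|=O(\|y_k-x_*\|^\tau)$. It has *r-order* $\tau$ if $\|y_k-x_*\|=O(\theta^{\tau^k})$ for some $\theta<1$. Throughout, $N:=N_{\nu-1}$.

## 2. Interpolation at points of different scales

A *form* is a homogeneous polynomial in $p$ variables. We use the following theorem of Alexander and Hirschowitz (1995); see also Brambilla and Ottaviani (2008).

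> Let $d\ge3$. The forms of degree $d$ whose gradient vanishes at $b$ generic points of $\mathbb C^p$ make up a space of dimension $\max\big(0,\binom{p+d-1}{d}-bp\big)$. The only exceptions are $(p,d,b)=(3,4,5)$, $(4,4,9)$, $(5,4,14)$ and $(5,3,7)$, for which the dimension is one.

Given $a_1,\dots,a_N\in\mathbb R^p$, consider the following conditions on a form $P$ of degree $d$:

$$\nabla P(a_i)=0\quad\text{for }N_{d-1}<i\le N_d, \tag{2.1}$$

$$\text{if }d=3,\text{ also }\ \nabla P(a_p)=0\ \text{ and }\ P(a_i)=0\ \text{ for }1\le i<p. \tag{2.2}$$

We call $(a_1,\dots,a_N)$ *poised* if, for each $d=2,\dots,\nu-1$, these conditions imply $P=0$. For $d=2$, this means that $a_1,\dots,a_p$ are linearly independent.

**Proposition 2.1.** *There is an $N$-periodic sequence $(e_k)$ of unit vectors of $\mathbb R^p$ such that $(e_{k-1},\dots,e_{k-N})$ is poised for every $k$. Almost every choice of $e_1,\dots,e_N$ has this property.*

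*Proof.* For each $d$, the requirement is that a matrix whose entries are real polynomials in the $a_i$ has full column rank. If this holds for one complex family, some maximal minor is a nonzero polynomial. The requirement then holds for almost every real family.

Such a family clearly exists for $d=2$. For $d\ge4$, it exists by the theorem above and the definition of $b_d$.

For $d=3$, the gradient must vanish at $N_3-p+1=\lfloor\binom{p+2}{3}/p\rfloor$ points. For generic points this leaves a space of dimension at most $p-1$, including in the exceptional case $p=5$. As long as the remaining space is nonzero, vanishing at a suitable further point lowers its dimension by one. Hence $a_1,\dots,a_{p-1}$ can be chosen to reduce it to zero.

Finally, poisedness does not depend on the lengths of the vectors, and only $N$ orderings of $e_1,\dots,e_N$ occur. $\square$

We fix such a sequence $(e_k)$. It depends only on $p$ and $\nu$.

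**Lemma 2.2.** *There exist $\delta\in\,]0,1[$ and $C>0$ with the following property. Let $\rho_0,\dots,\rho_N>0$ and $a_1,\dots,a_N\in\mathbb R^p$ satisfy, for some $k$,*

$$\rho_{i-1}\le\delta\rho_i,\qquad\|a_i-e_{k-i}\|\le\delta\qquad(1\le i\le N).$$

*Put $v_0=0$, $v_i=\rho_ia_i$ for $i\ge1$, and*

$$\varepsilon_i:=\rho_i^{\nu-2}\max(\rho_i,\rho_p)\qquad(0\le i\le N). \tag{2.3}$$

*If a polynomial $P$ of degree at most $\nu-1$ satisfies*

$$|P(v_i)|\le\rho_i\varepsilon_i,\qquad\|\nabla P(v_i)\|\le\varepsilon_i\qquad(0\le i\le N), \tag{2.4}$$

*then*

$$\|\nabla^2P(0)\|\le C\,\rho_{N_2}\rho_{N_3}\cdots\rho_{N_{\nu-1}}.$$

*If $P$ and $\nabla P$ vanish at all the $v_i$, then $P=0$.*

*Proof.* First restrict $\delta$ so that the admissible families $(a_i)$ lie in a fixed compact set of poised families. The constants $C$ below do not change when $\delta$ is decreased further.

Write $P=P_0+\dots+P_{\nu-1}$, where $P_d$ is a form of degree $d$, and fix a norm on each space of forms. The case $i=0$ of (2.4) gives $|P_0|\le\rho_0\varepsilon_0$ and $\|\nabla P_1\|\le\varepsilon_0$. Since $\rho_i$ and $\varepsilon_i$ increase with $i$ and $\|a_i\|\le2$, removing $P_0+P_1$ preserves (2.4) up to a factor 4. We may therefore suppose that $P_0=P_1=0$.

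For $2\le d\le\nu-1$, let

$$M_d:=\rho_{N_d}\rho_{N_{d+1}}\cdots\rho_{N_{\nu-1}}.$$

This is a product of $\nu-d$ factors, each at least $\rho_{N_d}\ge\rho_p$. Therefore

$$\varepsilon_i\le\rho_i^{d-1}M_d\quad\text{and}\quad\rho_i^{j-d}M_j\le M_d\ \ (j>d),\qquad\text{if }i\le N_d. \tag{2.5}$$

If $i>N_{d-1}$, each of $\rho_{N_2},\dots,\rho_{N_{d-1}}$ is at most $\delta\rho_i$. Therefore

$$\rho_i^{j-d}M_j\le\delta M_d\ \ (2\le j<d),\qquad\text{if }i>N_{d-1}. \tag{2.6}$$

Define

$$X_d:=\frac{\|P_d\|}{M_d},\qquad X:=\max_dX_d,\qquad Y_d:=1+\delta X+\sum_{j>d}X_j.$$

We show that the quantities in (2.1) and (2.2), evaluated for $P_d$, are bounded by $CM_dY_d$.

For $N_{d-1}<i\le N_d$, divide the identity $\nabla P(v_i)=\sum_j\rho_i^{j-1}\nabla P_j(a_i)$ by $\rho_i^{d-1}$. By (2.4)–(2.6),

$$\|\nabla P_d(a_i)\|\le CM_dY_d. \tag{2.7}$$

If $\nu\ge4$, we must also treat (2.2). We use two combinations of the data in which $P_2$ cancels. For $1\le i\le p$, Euler's identity gives

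$$v_i^T\nabla P(v_i)-2P(v_i)=\sum_{j\ge3}(j-2)\rho_i^jP_j(a_i).$$

The left side is bounded by $C\rho_i\varepsilon_i\le C\rho_i^3M_3$. Dividing by $\rho_i^3$ and using (2.5), we get

$$|P_3(a_i)|\le CM_3Y_3\qquad(1\le i\le p). \tag{2.8}$$

For $1\le i<p$, the symmetry of $\nabla^2P_2$ gives

$$v_i^T\nabla P(v_p)-v_p^T\nabla P(v_i)=\sum_{j\ge3}\Big(\rho_i\rho_p^{j-1}a_i^T\nabla P_j(a_p)-\rho_p\rho_i^{j-1}a_p^T\nabla P_j(a_i)\Big).$$

The left side is bounded by $C(\rho_i\varepsilon_p+\rho_p\varepsilon_i)\le C\rho_i\rho_p^2M_3$. Divide by $\rho_i\rho_p^2$. The second term with $j=3$ is then bounded by $C\delta\|P_3\|$. The terms with $j>3$ are bounded by $C\rho_p^{j-3}\|P_j\|\le CM_3X_j$. Hence

$$|a_i^T\nabla P_3(a_p)|\le CM_3Y_3\qquad(1\le i<p).$$

The same bound holds for $i=p$, by (2.8) and $a_p^T\nabla P_3(a_p)=3P_3(a_p)$. Since $a_1,\dots,a_p$ are uniformly linearly independent,

$$\|\nabla P_3(a_p)\|\le CM_3Y_3. \tag{2.9}$$

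By poisedness and compactness, (2.7)–(2.9) imply $X_d\le CY_d$ for every $d$. Downward induction from $d=\nu-1$ gives $X\le C'(1+\delta X)$. Taking $\delta\le1/(2C')$, we obtain $X\le2C'$. The bound on $X_2$ is the required estimate.

If all the data vanish, then $P_0=P_1=0$ and the bound on $X$ applies to every multiple of $P$. Thus $P=0$. $\square$

## 3. Coordinates adapted to the constraints

Data collected at different iterates must be expressed in the same coordinates. We use $u=Ty$ and $w=c(y)$, where $T$ is a fixed $p\times n$ matrix. If $E(y):=TZ(y)^-$ is nonsingular, the equation

$$\nabla f(y)+A(y)^T\lambda=T^T\gamma \tag{3.1}$$

has a unique solution. Multiplying it by $Z(y)^{-T}$ and by $A(y)^{-T}$, we find

$$\gamma(y)=\big(E(y)^T\big)^{-1}g(y),\qquad\lambda(y)=A(y)^{-T}\big(T^T\gamma(y)-\nabla f(y)\big). \tag{3.2}$$

Both vectors are available from the linearization at $y$.

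**Proposition 3.1.** *Suppose that assumptions A and B hold and that $x_*$ is a regular solution. For $T$ near $Z_*^{-T}$, there are a real function $\varphi$ of class $C^\nu$ and an $\mathbb R^m$-valued function $\mu$ of class $C^{\nu-1}$, defined on a ball around $u_*:=Tx_*$, such that*

$$\nabla\varphi(u_*)=0,\qquad E_*^T\,\nabla^2\varphi(u_*)\,E_*=G_*. \tag{3.3}$$

*Moreover, for $y$ near $x_*$, $u=Ty$ and $w=c(y)$,*

$$\|y-x_*\|\sim\|u-u_*\|+\|w\|, \tag{3.4}$$

$$\lambda(y)=\mu(u)+O(\|w\|), \tag{3.5}$$

$$f(y)+\lambda(y)^Tw=\varphi(u)+O(\|w\|^2), \tag{3.6}$$

$$\gamma(y)+\mu'(u)^Tw=\nabla\varphi(u)+O(\|w\|^2). \tag{3.7}$$

*The sizes of the neighborhoods, the constants, and the bounds on the derivatives of $\varphi$ and $\mu$ are uniform in $T$.*

*Proof.* The matrix $Z_*^{-T}Z_*^-$ is nonsingular. Apply the inverse function theorem to $(y,T)\mapsto(T(y-x_*),c(y),T)$. It shows that $y\mapsto(u,w)$ is a local $C^\nu$ diffeomorphism, with bounds uniform in $T$. This gives (3.4).

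Write $f(y)=\Psi(u,w)$. The chain rule and (3.1) give $\gamma(y)=\nabla_u\Psi(u,w)$ and $\lambda(y)=-\nabla_w\Psi(u,w)$. Set

$$\varphi(u):=\Psi(u,0),\qquad\mu(u):=-\nabla_w\Psi(u,0).$$

Then (3.5)–(3.7) are Taylor expansions in $w$. For (3.7), we use the symmetry of mixed derivatives: the derivative of $\nabla_u\Psi$ with respect to $w$ at $(u,0)$ is $-\mu'(u)^T$.

Finally, let $\xi(u)$ be the point with coordinates $(u,0)$. Then $\varphi=(f+\lambda_*^Tc)\circ\xi$ and $\xi'(u_*)=Z_*^-E_*^{-1}$. The gradient of $f+\lambda_*^Tc$ vanishes at $x_*$, which gives (3.3). $\square$

We shall also use the error bound

$$R(y)\sim\|y-x_*\|\quad\text{near a regular solution.} \tag{3.8}$$

To see this, write $g(y)=Z(y)^{-T}(\nabla f(y)+A(y)^T\lambda_*)$. Thus $(c,g)$ has derivative $(A_*,Z_*^{-T}L_*)$ at $x_*$. This derivative is nonsingular because $G_*$ is.

## 4. A reduced method based on interpolation

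Choose $\tau$ and an integer $r\ge1$ satisfying (1.7). Given $\eta\in\,]0,1[$, put

$$h_k:=\eta^{1+\tau^k}\quad(k\ge0),\qquad h_{-1}:=h_0. \tag{4.1}$$

The algorithm aims to place $u_k$ close to $u_*+h_ke_k$.

**Algorithm RI** (reduced interpolation). Given $y_{-1}$ and $\eta$, set $T:=Z(y_{-1})^{-T}$. For $k=-1,0,1,\dots$, do the following.

1. Evaluate $f$, $\nabla f$, $c$ and $A$ at $y_k$. Set $u_k:=Ty_k$, $w_k:=c(y_k)$, $\gamma_k:=\gamma(y_k)$ and $\lambda_k:=\lambda(y_k)$.

2. If $k<N$, set $\hat u_{k+1}:=u_{-1}$ and go to step 6.

3. For $0\le i\le N$, set $v_i:=u_{k-i}-u_k$ and $\rho_i:=h_{k-i}$, and define $\varepsilon_i$ by (2.3). Determine the $m\times p$ matrix $\Lambda_k$ from
$$\Lambda_kv_i=\lambda_{k-i}-\lambda_k\qquad(1\le i\le p). \tag{4.2}$$

4. For $0\le i\le N$, form the corrected data
$$F_i:=f(y_{k-i})+\lambda_{k-i}^Tw_{k-i},\qquad\Gamma_i:=\gamma_{k-i}+\Lambda_k^Tw_{k-i}.$$
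Find the polynomial $Q_k$ of degree at most $\nu-1$ that minimizes
$$\sum_{i=0}^N\left(\frac{|Q(v_i)-F_i|^2}{\rho_i^2\varepsilon_i^2}+\frac{\|\nabla Q(v_i)-\Gamma_i\|^2}{\varepsilon_i^2}\right). \tag{4.3}$$

5. Set $B_k:=\nabla^2Q_k(0)$ and $\hat u_{k+1}:=u_k-B_k^{-1}\gamma_k$.

6. Tangent step:
$$\sigma_k:=E(y_k)^{-1}\big(\hat u_{k+1}+h_{k+1}e_{k+1}-u_k\big),\qquad x_{k+1}:=y_k+Z(y_k)^-\sigma_k. \tag{4.4}$$

7. Restoration: starting from $x_{k+1}$, apply $r$ times the map $x\mapsto x-A(y_k)^-c(x)$. Call the result $y_{k+1}$.

An iteration requires the evaluations at $y_k$ and $r$ further evaluations of $c$. The size of the linear least squares problem (4.3) depends only on $p$ and $\nu$. No matrix of order $n$ is updated.

**Lemma 4.1.** *The numbers $h_k$ satisfy*

$$h_{k+1}=\eta^{1-\tau}h_k^\tau,\qquad h_{k+1}\le\eta^{\tau-1}h_k\qquad(k\ge0), \tag{4.5}$$

$$h_k^2\le\eta h_{k+1},\qquad h_k^{r+2}\le\eta h_{k+1}^\kappa\qquad(k\ge-1), \tag{4.6}$$

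$$h_k\prod_{d=2}^{\nu-1}h_{k-N_d}\le\eta h_{k+1}\qquad(k\ge N). \tag{4.7}$$

*Proof.* Compare the exponents of $\eta$. Relations (4.5) are immediate. For (4.6), use $\tau<2$, $r+2\ge\kappa\tau$ and $r+2\ge\kappa+1$. The last inequality holds because $r+2$ is an integer greater than $\kappa$. For (4.7), the inequality $\tau\le\tau_{p,\nu}$ gives

$$\nu-1+\tau^k\Big(1+\sum_d\tau^{-N_d}\Big)\ge2+\tau^{k+1}.\qquad\square$$

## 5. The order of convergence

**Theorem 5.1.** *Suppose that $p\ge2$, that assumptions A and B hold, that $x_*$ is a regular solution, and that $\tau$ and $r$ satisfy (1.7). There exist $\eta_0>0$ and $C\ge1$ such that, if*

$$\eta\le\eta_0\qquad\text{and}\qquad\|y_{-1}-x_*\|\le h_N^2, \tag{5.1}$$

*then algorithm RI is well defined and, for all $k\ge0$,*

$$C^{-1}h_k\le\|y_k-x_*\|\le Ch_k,\qquad C^{-1}h_k\le\|x_k-x_*\|\le Ch_k. \tag{5.2}$$

*In particular, $(x_k)$ and $(y_k)$ both converge to $x_*$ with q-order $\tau$. Moreover, $B_k\to\nabla^2\varphi(u_*)$.*

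*Condition (5.1) holds for every $y_{-1}\ne x_*$ close enough to $x_*$ if $\eta$ is determined by $h_N^3=R(y_{-1})$.*

*Proof.* The constants implied by $O(\cdot)$ are independent of $k$, $\eta$ and $y_{-1}$. For small $\eta$, Proposition 3.1 applies to $T$. We prove by induction that, for every $j\ge0$, the point $y_j$ lies in the neighborhood given by that proposition and

$$\|u_j-u_*-h_je_j\|\le\sqrt\eta\,h_j,\qquad\|w_j\|\le h_j^\kappa. \tag{5.3}$$

Let $k\ge-1$ and assume this for $0\le j\le k$. By (3.4) and $\kappa\ge2$, or by (5.1) if $k=-1$,

$$y_k-x_*=O(h_k),\qquad w_k=O(h_k^2). \tag{5.4}$$

The main task is to show that

$$\hat u_{k+1}-u_*=O(\eta h_{k+1}). \tag{5.5}$$

For $k<N$, this follows from (5.1) and $h_N^2\le\eta h_{N+1}\le\eta h_{k+1}$. Suppose now that $k\ge N$.

*The nodes.* For $1\le i\le N$, let $a_i:=v_i/\rho_i$. By (5.3) and (4.5),

$$\|a_i-e_{k-i}\|\le\sqrt\eta+2\eta^{\tau-1},\qquad\rho_{i-1}\le\eta^{\tau-1}\rho_i.$$

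Thus Lemma 2.2 applies when $\eta$ is small. In particular, $a_1,\dots,a_p$ are uniformly linearly independent, and $\Lambda_k$ and $Q_k$ are uniquely defined.

*The data.* By (3.5), (5.3) and Taylor's formula,

$$\lambda_{k-i}-\lambda_k=\mu'(u_k)v_i+O(\rho_i^2).$$

Hence $(\Lambda_k-\mu'(u_k))a_i=O(\rho_i)$ for $1\le i\le p$, so that $\Lambda_k-\mu'(u_k)=O(\rho_p)$. It follows that

$$\Lambda_k-\mu'(u_{k-i})=O\big(\max(\rho_i,\rho_p)\big)\qquad(0\le i\le N).$$

Now use (3.6), (3.7) and $\|w_{k-i}\|\le\rho_i^\kappa$. Since $2\kappa\ge\nu$ and $\kappa\ge\nu-2$, we obtain

$$F_i-\varphi(u_{k-i})=O(\rho_i^{2\kappa})=O(\rho_i\varepsilon_i),$$

$$\Gamma_i-\nabla\varphi(u_{k-i})=O\big(\rho_i^\kappa\max(\rho_i,\rho_p)\big)=O(\varepsilon_i).$$

*The matrix.* Let $\bar Q$ be the Taylor polynomial of degree $\nu-1$ of $v\mapsto\varphi(u_k+v)$ at $0$. Its errors at $v_i$ are $O(\rho_i^\nu)$ for the value and $O(\rho_i^{\nu-1})$ for the gradient. Since $\rho_i^{\nu-1}\le\varepsilon_i$, the sum (4.3) is $O(1)$ for $Q=\bar Q$. By minimality, it is also $O(1)$ for $Q=Q_k$.

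Consequently $Q_k-\bar Q$ satisfies (2.4) up to a constant factor. Lemma 2.2 and (4.7) give

$$B_k-\nabla^2\varphi(u_k)=O\Big(\prod_{d=2}^{\nu-1}h_{k-N_d}\Big)=O(\eta h_{k+1}/h_k). \tag{5.6}$$

By (3.3), $B_k$ is nonsingular with uniformly bounded inverse when $\eta$ is small. Furthermore, (3.3), (3.7) and (5.4) give

$$\gamma_k=\nabla^2\varphi(u_k)(u_k-u_*)+O(h_k^2).$$

Therefore

$$\hat u_{k+1}-u_*=B_k^{-1}\big(B_k-\nabla^2\varphi(u_k)\big)(u_k-u_*)+O(h_k^2).$$

Together with (5.6) and (4.6), this proves (5.5).

*The step.* We return to an arbitrary $k\ge-1$. By (5.4) and (5.5), $\sigma_k=O(h_k)$. Since $A(y_k)Z(y_k)^-=0$, we have

$$c(x_{k+1})=w_k+O(h_k^2)=O(h_k^2),\qquad Tx_{k+1}=\hat u_{k+1}+h_{k+1}e_{k+1}.$$

If $x-y_k=O(h_k)$ and $c(x)=O(h_k^2)$, the mean value formula and $A(y_k)A(y_k)^-=I$ give

$$c\big(x-A(y_k)^-c(x)\big)=O(h_k\|c(x)\|).$$

Applying this $r$ times and using (4.6), we obtain

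$$y_{k+1}-x_{k+1}=O(h_k^2)=O(\eta h_{k+1}),\qquad w_{k+1}=O(h_k^{r+2})=O(\eta h_{k+1}^\kappa). \tag{5.7}$$

All the points involved are within $O(h_k)=O(\eta^2)$ of $x_*$, so they lie in the required neighborhood. By (5.5) and (5.7),

$$u_{k+1}-u_*-h_{k+1}e_{k+1}=O(\eta h_{k+1}).$$

For $\eta_0$ small enough, this proves (5.3) for $j=k+1$ and completes the induction.

The bounds (5.2) follow from (5.3) and (3.4) for $y_k$, and then from (5.7) for $x_k$. The q-order follows from (4.5), and the convergence of $B_k$ from (5.6).

Finally, if $h_N^3=R(y_{-1})$ and $y_{-1}\to x_*$, then $\eta\to0$ and $\|y_{-1}-x_*\|=O(h_N^3)$ by (3.8). This gives (5.1). $\square$

For $r=1$ and large $k$, algorithm RI is an instance of (1.2). Indeed, with $E_k:=E(y_k)$ and $g_k:=g(y_k)$, we have $\sigma_k=-H_kg_k$, where

$$H_k:=(E_k^TB_kE_k)^{-1}-h_{k+1}\frac{E_k^{-1}e_{k+1}\,g_k^T}{\|g_k\|^2}.$$

Since $\|g_k\|\sim h_k$, the last term tends to zero. By (3.3), $G_k:=H_k^{-1}$ converges to $G_*$. Thus (1.3) holds, and it is here a conclusion rather than a hypothesis.

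We next bound the order that any method can attain. The proof uses an adversary, in the manner of Brent, Winograd and Wolfe (1973) and Nemirovski and Yudin (1983). It is enough to consider unconstrained problems in $\mathbb R^p$: these embed in (1.1) by taking $f(x)=\varphi(x^1,\dots,x^p)$ and $c(x)=(x^{p+1},\dots,x^n)$.

**Theorem 5.2.** *Let $p\ge2$ and $\nu\ge3$, and let $\bar\tau>1$ solve $\bar\tau=1+(\nu-2)\bar\tau^{1-p}$. Consider a deterministic rule that chooses points $u_0,u_1,\dots$ in $\mathbb R^p$, each from the values and gradients of a function at the preceding points. There exist $\theta\in\,]0,1[$ and $\varphi\in C^\nu(\mathbb R^p)$, with bounded derivatives of orders $2,\dots,\nu$ and $\|\nabla^2\varphi-I\|\le1/4$, such that the rule applied to $\varphi$ gives*

$$\|u_k-u_*\|\ge\theta^{\bar\tau^k}\qquad\text{for all }k\ge0,$$

*where $u_*$ is the minimizer of $\varphi$.*

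*Proof.* Let $\alpha\in\,]0,1/7]$ be small. Set $u_j:=u_0$ and $\delta_j:=1$ for $j\le0$, and

$$\beta_k:=\delta_k\delta_{k-p+1}^{\nu-2},\qquad\delta_{k+1}:=\alpha2^{-k}\beta_k\qquad(k\ge0).$$

Let $S_k$ be the affine hull of $u_{k-p+2},\dots,u_k$. We construct functions $\varphi_k$ with minimizers $z_k$, such that the rule applied to $\varphi_k$ begins with $u_0,\dots,u_k$, and

$$\operatorname{dist}(z_k,S_k)\ge\delta_k,\qquad\|z_k-z_{k-1}\|\le3\delta_k\quad\text{(the latter for }k\ge1). \tag{5.8}$$

Start with $\varphi_0(u)=\frac12\|u-z_0\|^2$, where $\|z_0-u_0\|=1$.

Suppose that the construction has reached $k$. Since $\delta_{j+1}\le\delta_j/7$ for $j\ge0$, (5.8) gives

$$\|z_k-u_j\|\ge\delta_j/2\qquad(j\le k). \tag{5.9}$$

Hence the open ball with center $z_k$ and radius $\rho:=\delta_{k-p+1}/2$ contains no $u_j$ with $j\le k-p+1$. Let $\chi$ be a smooth function supported in this ball, equal to one near $z_k$, whose derivatives of order $j\le\nu$ are $O(\rho^{-j})$.

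Let $u_{k+1}$ be the next point chosen by the rule for $\varphi_k$. Some hyperplane $H$ contains the $p$ points $u_{k-p+2},\dots,u_{k+1}$, and therefore both $S_k$ and $S_{k+1}$. Let $a$ be a unit normal to $H$. Let $\pi(u)$ be the difference between $u$ and its orthogonal projection on $S_k$, and put $b:=\pi(z_k)$.

If $\|b\|\ge\rho$, define $\psi(u):=\beta_k\chi(u)\,a^T(u-z_k)$. Otherwise, define

$$\psi(u):=\tfrac12\chi(u)\,\pi(u)^TW\pi(u),\qquad W:=\beta_k\frac{ab^T+ba^T-(a^Tb)I}{\|b\|^2}.$$

In both cases, $\psi$ and $\nabla\psi$ vanish on $S_k$ and outside the ball, hence at $u_0,\dots,u_k$. Also $\nabla\psi(z_k)=\beta_ka$. In the second case this holds because $Wb=\beta_ka$ and $a$ is normal to $S_k$. Since $\beta_k=O(\rho^{\nu-1})$ and $\|W\|\le3\beta_k/\delta_k=O(\rho^{\nu-2})$, the derivatives of $\psi$ of orders $0,\dots,\nu$ are bounded by a constant depending only on $p$ and $\nu$.

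Consider $\varphi^\pm:=\varphi_k\pm2\alpha2^{-k}\psi$, with minimizers $z^\pm$. The perturbations are summable over $k$, so all the Hessians stay within $1/4$ of $I$ if $\alpha$ is small. Since $\nabla\varphi^\pm(z_k)=\pm2\delta_{k+1}a$, the mean value formula gives

$$\|z^\pm-z_k\|\le\tfrac83\delta_{k+1},\qquad\mp a^T(z^\pm-z_k)\ge\tfrac85\delta_{k+1}.$$

One of $z^\pm$ is therefore at distance at least $\delta_{k+1}$ from $H$. Take the corresponding function as $\varphi_{k+1}$. The data at $u_0,\dots,u_k$ are unchanged, so $u_{k+1}$ is unchanged, and (5.8) holds for $k+1$.

The functions $\varphi_k$ converge, with their derivatives up to order $\nu$, to a function $\varphi$ for which the rule generates $(u_k)$. Its minimizer is $u_*=\lim z_k$, and (5.9) gives $\|u_k-u_*\|\ge\delta_k/2$.

Finally, $s_k:=-\log\delta_k$ satisfies $s_{k+1}=s_k+(\nu-2)s_{k-p+1}+O(k+1)$. Thus $\max_{j\le k}s_j\bar\tau^{-j}$ increases by $O((k+1)\bar\tau^{-k})$ at step $k$, and stays bounded. This proves the theorem. $\square$

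Theorem 5.2 has two consequences.

First, on $C^3$ problems no deterministic first order method can guarantee an r-order greater than $\tau_{p-1}$. Substitution in (1.6) gives $\tau_{2,4}=\tau_1$ and $\tau_{3,4}=\tau_2$. For $p=2,3$ and $\nu\ge5$, the order $\tau_{p,\nu}$ therefore exceeds this limit, and it cannot be obtained from $C^3$ smoothness alone.

Second, for fixed $\nu$, both $\log\tau_p$ and $\log\bar\tau$ equal $(1+o(1))(\log p)/p$ as $p\to\infty$. Hence $\log\tau_{p,\nu}$ is optimal up to a factor tending to one.

## 6. Globalization of the method

We combine algorithm RI with a descent method for the exact penalty function

$$\Theta_\pi(x):=f(x)+\pi\|c(x)\|,$$

following Han (1977). When the residual is small, a run of RI is attempted. It is abandoned if it fails a test, in the spirit of the watchdog technique of Chamberlain, Lemaréchal, Pedersen and Powell (1982).

**Algorithm GRI.** Choose $z_0\in\omega$, and set $\pi_{-1}:=1$ and $\vartheta:=1/2$. For $i=0,1,\dots$, do the following.

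1. Linearize the problem at $z_i$. If $R(z_i)=0$, stop.

2. If $R(z_i)\le\vartheta$, set $\vartheta:=R(z_i)/2$ and run RI from $y_{-1}:=z_i$, with $\eta$ determined by $h_N^3=R(z_i)$. At the end of each iteration $k\ge-1$ of the run, check that
$$R(y_k)\le h_k/\eta,\qquad\eta h_k\le\|y_{k+1}-y_k\|\le h_k/\eta. \tag{6.1}$$
Abandon the run as soon as (6.1) fails, a step is not uniquely defined, or a point leaves $\omega$.

3. Set
$$d_i:=-A(z_i)^-c(z_i)-Z(z_i)^-g(z_i),\qquad\pi_i:=\max\big(\pi_{i-1},\ \lceil\|A(z_i)^{-T}\nabla f(z_i)\|\rceil+1\big).$$

4. Set $z_{i+1}:=z_i+t_id_i$, where $t_i$ is the first $t$ among $1,\frac12,\frac14,\dots$ such that
$$\Theta_{\pi_i}(z_i+td_i)\le\Theta_{\pi_i}(z_i)-\tfrac t2\big(\|g(z_i)\|^2+\|c(z_i)\|\big). \tag{6.2}$$

The next theorem concerns the sequence of *all* points at which the problem is linearized, including those of abandoned runs.

**Theorem 6.1.** *Suppose that $p\ge2$, that assumptions A and B and condition (1.7) hold, and that $f$ is bounded below on $\omega$. Suppose that the points $z_i+d_i$ belong to $\omega$ and that algorithm GRI does not stop. Then:*

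*(i) $R$ tends to zero along the sequence of linearization points.*

*(ii) If a regular solution $x_*$ is an accumulation point of this sequence, then one run of RI is never abandoned, and the whole sequence converges to $x_*$ with q-order $\tau$.*

*Proof.* Let $\Delta_i:=\|g(z_i)\|^2+\|c(z_i)\|$. Taylor's formula, the relation $A(z_i)d_i=-c(z_i)$ and the choice of $\pi_i$ give

$$\Theta_{\pi_i}(z_i+td_i)\le\Theta_{\pi_i}(z_i)-t\Delta_i+C\pi_it^2\|d_i\|^2\qquad(0\le t\le1). \tag{6.3}$$

Hence step 4 is well defined. We distinguish two cases.

*Some run is never abandoned.* By (6.1), $R(y_k)\to0$ and the steps of the run are summable. Let $\bar y$ be the limit of $(y_k)$. Since $\eta$ is now fixed and $h_{k+1}/h_k\to0$, (6.1) gives

$$\|y_k-\bar y\|=O(h_k),\qquad\|y_k-\bar y\|\ge\eta h_k-O(h_{k+1}).$$

So $\|y_k-\bar y\|\sim h_k$ for large $k$, and the q-order is $\tau$ by (4.5). Both assertions hold in this case.

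*Every run is abandoned.* The sequence $(z_i)$ is then infinite. The integers $\pi_i$ are nondecreasing and bounded, hence eventually constant. From then on the same penalty function decreases. Since $f$ is bounded below, $(c(z_i))$ is bounded.

It follows that $\|d_i\|^2=O(\Delta_i)$, and (6.3) shows that $(t_i)$ is bounded away from zero. Summing (6.2), we get $\sum\Delta_i<\infty$. Therefore $R(z_i)\to0$ and $z_{i+1}-z_i\to0$.

Infinitely many runs are thus started, and their parameters $\eta$ tend to zero. By (6.1), the distance from the starting point of a run to any point linearized in it is at most

$$\eta+\sum_{k\ge0}\eta^{\tau^k},$$

which tends to zero with $\eta$. As $R$ is Lipschitz continuous on $\omega$, this proves (i). It also shows that every accumulation point of the linearization points is an accumulation point of $(z_i)$.

Suppose that a regular solution $x_*$ is such a point. By (3.8) and $R(z_i)\to0$, for every small $\epsilon>0$ the sequence $(z_i)$ eventually avoids the shell $\epsilon\le\|z-x_*\|\le2\epsilon$. Its steps tend to zero, so it eventually cannot cross this shell either. Hence $z_i\to x_*$.

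Theorem 5.1 then applies to every sufficiently late run. By (5.1), (5.2) and (4.5), such a run satisfies

$$R(y_k)=O(h_k),\qquad\|y_{k+1}-y_k\|\sim h_k\qquad(k\ge-1),$$

with constants independent of $\eta$. For small $\eta$, it is well defined and passes (6.1) at every iteration. This contradicts the assumption that every run is abandoned, and proves (ii). $\square$

## 7. Conclusion

One linearization per iteration is enough to obtain a one-step q-order greater than one, for both sequences of a reduced method. The order $\tau_{p,\nu}$ depends only on the number of degrees of freedom and on the smoothness. With four derivatives, the secant order is exceeded for every $p\ge2$ without adding to the evaluations of Gilbert's algorithm. No update criterion and no hypothesis on the generated matrices or directions is needed.

The results have three limitations.

- They are asymptotic and assume exact arithmetic. The neighborhood (5.1) is small, and we make no claim about numerical performance.
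- The gain over $\tau_p$ is appreciable only for small $p$. This is the case in the identification problems that motivated Gilbert (1989), where $p$ is 2 or 3.
- We have not determined the best possible order for given $p$ and $\nu$. A gap remains between Theorems 5.1 and 5.2.
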